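# The Price of Polynomial Time in Learning-to-Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning-to-learn, past tasks are used to choose a learning algorithm for future ones. We study the distribution-free setting in which the benchmark is Ridge Regression with the best positive semidefinite matrix of trace at most $1/\lambda$. Known bounds on the excess transfer risk contain a term which depends on the number $n$ of points per task and does not decrease with the number of tasks. We show that limited computation forces such a term. Assuming local pseudorandom generators, vanishing excess transfer risk is attainable in polynomial time if and only if $n\sqrt\lambda\to\infty$. Exhaustive search, with one extra point per training task, attains it for every $n$. Against matrices of operator norm at most $\lambda^{-1/2}$, the best polynomial-time rate is exactly $1/(n\sqrt\lambda)$, and we give an incremental algorithm which achieves it. We also find the exact rate for the absolute loss. Finally, we prove that it is NP-hard to output a matrix in the benchmark class with small constant excess transfer risk, even when $n$ is large.

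## 1 INTRODUCTION

Learning-to-learn (LTL) is the problem of choosing an algorithm for tasks drawn from an unknown environment, given datasets from earlier tasks [5]. Its promise is that a large number $T$ of tasks can make up for a small number $n$ of points per task. The basic instance is linear feature learning [3, 15]. Here the candidates are Ridge Regression algorithms indexed by a positive semidefinite (PSD) matrix $D$ with $\operatorname{tr}D\le1/\lambda$. They are compared by their *transfer risk*, the expected error on a new task.

Denevi, Ciliberto, Stamos and Pontil [9] asked whether this problem can be solved efficiently, one dataset at a time. For a stochastic gradient method they stated an excess transfer risk of order

$$\frac{\|C_\rho\|_\infty^{1/2}}{\lambda\sqrt n}+\frac1{\lambda\sqrt T},\tag{1}$$

where $C_\rho$ is the input covariance, and they noted that lower bounds were missing. The first term, which we call the *within-task term*, also appears in the batch bounds [15, 17]. Later efficient methods treat Lipschitz losses through convex surrogates [7, 10, 11]. In the present notation, the analysis of [10, 11] gives the within-task term $\sqrt{\|C_\rho\|_\infty/(\lambda n)}$. None of these terms decreases with $T$. Guarantees for very small tasks are known under well-specified models [18], or without regard to running time [1]. It has remained unclear how far an efficient, distribution-free method can trade points per task for tasks.

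The main contribution of this paper is to answer this question. The table shows the worst-case excess transfer risk that remains after polynomially many tasks, for the square loss and benchmarks with $\|D\|_\infty\le\lambda^{-1/2}$.

| Meta algorithm | Remaining excess risk | Assumption |
|---|---|---|
| Exponential time, $n+1$ points per training task | any inverse polynomial | none |
| Polynomial time, arbitrary output | $\Theta(\min\{1,1/(n\sqrt\lambda)\})$ | local generators |
| Polynomial time, output of trace at most $1/\lambda$ | $\Theta(1)$ | NP $\ne$ RP |

The lower bound in the second row holds even if the distributions of the training tasks are revealed. The matching algorithm is incremental. Without the restriction on $\|D\|_\infty$, the threshold for vanishing error is still $n\asymp\lambda^{-1/2}$, and the algorithm replaces $\sqrt n$ by $n$ in the within-task term of Eq. (1). For the absolute loss, we show that the term $\sqrt{\|C_\rho\|_\infty/(\lambda n)}$ cannot be improved in polynomial time. The third row implies that the online bound in [9, Thm. 2] cannot hold unless NP = RP. Its proof uses a convexity claim, to which we give a counterexample.

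The closest hardness result we know is due to Bairaktari et al. [4]. It concerns the total sample size in multitask learning of a specially constructed Boolean class. Our reduction follows Daniely and Vardi [8], from whom we take the assumption and the idea of expanding a local predicate into conjunctions. The new difficulty is that the conjunctions must be evaluated by Ridge Regression itself, from an i.i.d. sample. Its other errors must also be smaller than the advantage so gained. Our algorithm combines the convex surrogate of [3, 11], a parametrization of data-dependent representations similar to that of [10], and the leave-one-out analysis of [12, 16]. To these we add an exact convex lift of the training error of Ridge Regression.

Sec. 2 sets up the problem and Sec. 3 describes the algorithm. Sec. 4 contains the matching bounds. Sec. 5 treats exhaustive search and proper meta algorithms, and Sec. 6 lists open questions.

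## 2 PROBLEM FORMULATION

Inputs lie in the unit ball of $\mathbb R^d$ and labels in $[-1,1]$. The loss $\ell$ is the square loss, except where we name the absolute loss. A task $\mu$ is a distribution on input-label pairs, with risk $\mathcal R_\mu$. A dataset $Z\sim\mu^n$ has input matrix $X\in\mathbb R^{n\times d}$, label vector $\mathbf y$, covariance $C_Z=X^\top X/n$ and empirical risk $\mathcal R_Z$. Tasks are drawn from an environment $\rho$, and $C_\rho=\mathbb E\,xx^\top$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius and operator norms. Throughout, $B=1/\lambda$ is a positive integer.

### 2.1 Linear Feature Learning

For a PSD matrix $D$, let

$$A_D(Z)=\operatorname*{argmin}_{w\in\operatorname{Ran}(D)}\ \mathcal R_Z(w)+w^\top D^\dagger w.\tag{2}$$

Denote the minimum value by $\Lambda_Z(D)$ and the training error by $\mathcal L_Z(D)=\mathcal R_Z(A_D(Z))$. Comparison with $w=0$ shows that the minimizer satisfies $w^\top D^\dagger w\le1$. We use the benchmark classes

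$$\mathfrak D_\lambda=\{D\succeq0:\operatorname{tr}D\le B\},\qquad \mathfrak D^\circ_\lambda=\{D\in\mathfrak D_\lambda:\|D\|_\infty\le\sqrt B\}.$$

### 2.2 Efficient Meta Algorithms

A *learning algorithm* $A$ is any rule, possibly randomized, which maps a dataset to a predictor. The predictor need not be linear. The transfer risk is

$$\mathcal E(A)=\mathbb E_{\mu\sim\rho}\mathbb E_{Z\sim\mu^n}\mathcal R_\mu(A(Z)),$$

and we abbreviate $\mathcal E(D)=\mathcal E(A_D)$.

A *meta algorithm* receives $n,d,\lambda$, requests datasets from independent tasks, and returns a learning algorithm $\hat A$. Its *excess transfer risk over* $\mathfrak D$ is $\mathbb E\,\mathcal E(\hat A)-\inf_{D\in\mathfrak D}\mathcal E(D)$. It is *efficient with exponent* $p$ if producing $\hat A$ and making one prediction take time at most $(ndB)^p$. It is *proper* if it outputs a matrix $D\in\mathfrak D_\lambda$ and uses $\hat A=A_D$. Our hard instances have rational data. For upper bounds we treat eigendecomposition as a polynomial-time operation.

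### 2.3 Connection with Pseudorandom Generators

The main lower bound rests on Goldreich's generator [13], in the form used in [8]. Candidate predicates are studied in [2]. For $s\in\{0,1\}^N$ and a tuple $S=(i_1,\dots,i_k)$, let $s_S=(s_{i_1},\dots,s_{i_k})$.

**Assumption 1 (Local Generators).** *For every $r>1$ there are $k$ and $P:\{0,1\}^k\to\{-1,1\}$ with the following property. Let $S_1,\dots,S_{N^r}$ be independent uniform $k$-tuples of distinct elements of $\{1,\dots,N\}$. Every randomized polynomial-time algorithm, given the pairs $(S_j,z_j)$, has advantage at most $1/3$ for all large $N$ in distinguishing between:*

- *the planted case, where $z_j=P(s_{S_j})$ for one uniform seed $s\in\{0,1\}^N$;*
- *the random case, where the $z_j$ are independent uniform signs.*

## 3 ONLINE LEARNING-TO-LEARN

### 3.1 The Future Empirical Risk

As in [9, 15], we work with the future empirical risk $\hat{\mathcal E}(D)=\mathbb E\,\mathcal L_Z(D)$. For both losses,

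$$\hat{\mathcal E}(D)\le\mathcal E(D).\tag{3}$$

To see this, let $Z'$ be an independent dataset from the same task. Compare the objective in Eq. (2) at $A_D(Z)$ and at $A_D(Z')$, and take expectations. The two penalties have the same mean and cancel.

For the square loss, with $G=XDX^\top/n$, the closed form of Ridge Regression gives

$$\mathcal L_Z(D)=\tfrac1n\mathbf y^\top(I+G)^{-2}\mathbf y,\qquad\Lambda_Z(D)=\tfrac1n\mathbf y^\top(I+G)^{-1}\mathbf y.\tag{4}$$

It is claimed in [9, Prop. 1] that $\mathcal L_Z$ is convex. Take $n=d=2$, $X=I$, $\mathbf y=(1,0)^\top$ and $D_t=\operatorname{diag}(8,0)+2t\mathbf 1\mathbf 1^\top$. Then

$$\mathcal L_Z(D_0)=1/50<5/242=\mathcal L_Z(D_1).$$

A bounded convex function on a half-line cannot increase, so $\mathcal L_Z$ is not convex.

### 3.2 LTL with Lifted Ridge Regression

Convexity returns if the representation may depend on the inputs. Let $M$ be a PSD matrix made of $d\times d$ blocks $M_{ij}$, for $0\le i,j\le d$, and define

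$$D_M(C)=M_{00}+\sum_{i,j=1}^dC_{ij}M_{ij}.$$

The learning algorithm $\tilde A_M$ predicts at a test input $x$ as follows. It computes the covariance $C$ of the $n$ inputs $x_1,\dots,x_{n-1},x$ and sets $D'=D_M(C)$. It then minimizes

$$\frac1n\sum_{i<n}(y_i-\langle w,x_i\rangle)^2+w^\top D'^\dagger w$$

over $\operatorname{Ran}(D')$, and returns $\langle w,x\rangle$ clipped to $[-1,1]$.

For a parameter $\tau>0$, we learn $M$ from the objective

$$F_Z(M)=\Lambda_Z\big(D_M(C_Z)\big)+\frac8n\operatorname{tr}\big(W_ZD_M(C_Z)\big),\qquad W_Z=C_Z(I+\tau C_Z)^{-2}.$$

Note that $W_Z\preceq C_Z$ and $W_Z\preceq I/(4\tau)$.

> **Algorithm 1 (Lifted Online LTL)**
>
> **Input:** $T,\lambda,\tau$. Set $R=3B^2+\tau^2$ and $\mathfrak M=\{M\succeq0:\operatorname{tr}M\le R\}$.
>
> **Initialization:** $M^{(1)}=0$.
>
> **For** $t=1$ to $T$: receive $Z_t$ and set $M^{(t+1)}=\operatorname{proj}_{\mathfrak M}\big(M^{(t)}-\frac R{9\sqrt t}\nabla F_{Z_t}(M^{(t)})\big)$.
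>
> **Return** $\hat A=\tilde A_{\bar M}$, where $\bar M=\frac1T\sum_{t=1}^TM^{(t)}$.

Each projection needs one eigendecomposition [9, App. E], and no past dataset is stored. The following properties are proved in Appendix A.

**Proposition 1 (Properties of the Lift).** *Let $Z$ be a dataset, $M\succeq0$ and $D\in\mathfrak D_\lambda$.*

1. *$D_M(C_Z)\succeq0$, the function $F_Z$ is convex, and $\|\nabla F_Z(M)\|_2\le9\sqrt2$.*
2. *$\Lambda_Z(2D+DC_ZD)=\mathcal L_Z(D)$. Moreover, there is $M'\succeq0$ with $\operatorname{tr}M'\le3B^2$ such that $D_{M'}(C)=2D+DCD$ for all $C$.*
3. *$\Lambda_Z(\theta D)\le\mathcal L_Z(D)+1/(2\theta^2)$ for every $\theta\ge2$.*
4. *$\mathcal E(\tilde A_M)\le\mathbb E\,F_Z(M)+2\tau/n$.*

## 4 THEORETICAL ANALYSIS

Our main result limits every efficient meta algorithm, batch or incremental, whatever the form of its output.

**Theorem 2 (Computational Lower Bound).** *Under Assumption 1, for every integer $p\ge1$ there are $c>0$ and $n_0$ with the following property. Fix an efficient meta algorithm with exponent $p$. For all sufficiently large $B$ and all $n_0\le n\le B^p$, there is an environment with $d\le B$ and $\|C_\rho\|_\infty\le\sqrt\lambda$ on which its excess transfer risk over $\mathfrak D_\lambda^\circ$ is at least*

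$$c\min\Big\{1,\frac1{n\sqrt\lambda}\Big\}\ \ \text{(square loss)},\qquad c\min\Big\{1,\frac1{n\sqrt\lambda}\Big\}^{1/2}\ \ \text{(absolute loss)}.$$

*This holds even if the meta algorithm is given the distribution of each training task.*

The upper bounds need no assumption. Let $\sigma(D)^2=\operatorname{tr}(DC_\rho D)$.

**Theorem 3 (Online LTL Bound).** *Let $D\in\mathfrak D_\lambda$, and let $\hat A$ be the output of Algorithm 1.*

*(a) If $\sigma(D)\le\tau$, then*
$$\mathbb E\,\mathcal E(\hat A)-\mathcal E(D)\le\frac{20\tau}n+\frac{27R}{\sqrt T}.$$

*(b) If $n\sqrt\lambda\ge1$ and $\tau^2=2B(n\sqrt\lambda)^{2/5}$, then*
$$\mathbb E\,\mathcal E(\hat A)-\mathcal E(D)\le\frac6{(n\sqrt\lambda)^{4/5}}+\frac{27R}{\sqrt T}.$$

In part (a), the choice $\tau=\lambda^{-1/2}$ covers all of $\mathfrak D_\lambda^\circ$. Any $\tau\ge\|C_\rho\|_\infty^{1/2}/\lambda$ covers all of $\mathfrak D_\lambda$, which gives the improvement of Eq. (1) mentioned in Sec. 1.

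For the absolute loss, the matching bound follows from the method of [10, 11]. We claim no novelty for it, and include a proof in Appendix C.

**Proposition 4 (Bound for the Absolute Loss).** *Suppose that $\|C_\rho\|_\infty\le\kappa$, and let $\theta=\sqrt{\lambda n/\kappa}$. Averaged projected stochastic subgradient descent on $\Lambda_Z$ over $\mathfrak D_{\lambda/\theta}$ has excess transfer risk over $\mathfrak D_\lambda$ at most $2\sqrt{\kappa/(\lambda n)}+\theta B/\sqrt T$.*

A polynomial number of tasks makes the terms in $T$ negligible, and predicting zero has risk at most $1$. The three results therefore combine as follows.

**Corollary 5 (Threshold and Exact Rates).** *Let Assumption 1 hold. Let $B\to\infty$ and $n\to\infty$, with $n$ bounded by a polynomial in $B$. Consider the worst-case excess transfer risk of efficient meta algorithms.*

1. *Over $\mathfrak D_\lambda$, it can tend to zero if and only if $n\sqrt\lambda\to\infty$.*
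2. *Over $\mathfrak D_\lambda^\circ$, its optimal order is $\min\{1,1/(n\sqrt\lambda)\}$.*
3. *For the absolute loss and environments with $\|C_\rho\|_\infty\le\sqrt\lambda$, its optimal order over $\mathfrak D_\lambda$ is $\min\{1,1/(n\sqrt\lambda)\}^{1/2}$.*

### 4.1 Error Decomposition

We use a standard result [14, Thm. 3.1]. For convex functions with subgradient norms at most $L$ on a convex set of diameter at most $\Delta$, projected online gradient descent with steps $\Delta/(L\sqrt t)$ has regret at most $\frac32L\Delta\sqrt T$. If the functions are i.i.d., Jensen's inequality then bounds the expected suboptimality of the averaged iterate by $\frac32L\Delta/\sqrt T$.

**Proof of Thm. 3.** Write $F(M)=\mathbb E\,F_Z(M)$. For any $M\in\mathfrak M$, Eq. (3) gives

$$\mathcal E(\hat A)-\mathcal E(D)\le\underbrace{\mathcal E(\hat A)-F(\bar M)}_{\text{generalization}}+\underbrace{F(\bar M)-F(M)}_{\text{optimization}}+\underbrace{F(M)-\hat{\mathcal E}(D)}_{\text{approximation}}.$$

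The first term is at most $2\tau/n$ by Prop. 1(4). PSD matrices have nonnegative inner products, so $\mathfrak M$ has diameter at most $\sqrt2R$. By Prop. 1(1), the second term has mean at most $27R/\sqrt T$.

For (a), take $M=M'$ from Prop. 1(2). Cauchy–Schwarz gives $\operatorname{tr}(C_\rho D)\le\sigma(D)$, so the third term is at most

$$\frac8n\Big(2\operatorname{tr}(C_\rho D)+\frac{\sigma(D)^2}{4\tau}\Big)\le\frac{18\tau}n.$$

For (b), let $\theta=\tau^2/B\ge2$. Take $M_{00}=\theta D$ and all other blocks zero, so that $\operatorname{tr}M\le\tau^2$. By Prop. 1(3), the third term is at most $1/(2\theta^2)+2\tau/n$. The first and third terms then sum to at most $(\frac18+4\sqrt2)(n\sqrt\lambda)^{-4/5}$. ∎

### 4.2 A Hard Environment

Each task will consist of $m$ orthogonal blocks. With the right matrix, Ridge Regression evaluates one pseudorandom bit per block. The bit is the sign of a small bias in a noisy label, chosen too weak to be read from the sample. A block has probability $1/m$, so fitting it requires eigenvalues of order $m$. The trace budget therefore allows $m\asymp\sqrt B$ blocks, which is the origin of the threshold.

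**Parameters.** Fix $k$ and $P$, and let $J=2^k$. Appendix B chooses a small constant $\eta$, with $1/\eta$ an integer, and then a large integer $\nu_0\ge\eta^{-4}$. Both depend only on $k$. Let $K=\eta^{-5}$ for the square loss and $K=\eta^{-3}$ for the absolute loss. Set $n_0=(J+1)\nu_0$ and

$$N=k\lceil\sqrt B\rceil,\qquad m=\Big\lfloor\min\Big\{\frac{\sqrt B}{4kKJ(J+1)},\frac n{n_0}\Big\}\Big\rfloor,\qquad\nu=\frac n{m(J+1)}.$$

For large $B$ and $n\ge n_0$ we have $m\ge1$ and $\nu\ge\nu_0$. Also, $1/\nu$ is at least a constant times $\min\{1,\sqrt B/n\}$. The label parameters are

$$\begin{aligned}&\text{square loss:}&&\beta=1/(8\lceil\sqrt\nu\rceil),&&y_0=\beta/\eta^2;\\&\text{absolute loss:}&&\beta=\eta^2/(8\lceil\sqrt\nu\rceil),&&y_0=1.\end{aligned}$$

In both cases $y_0\le1$. Put

$$t_0=y_0\eta^2,\qquad\Gamma=\frac{\beta t_0}{J+1}.$$

Then $\Gamma\asymp1/\nu$ for the square loss and $\Gamma\asymp1/\sqrt\nu$ for the absolute loss. It thus suffices to prove a lower bound of $0.3\,\Gamma$.

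**Inputs.** Let $d=3JN$, which is at most $B$ for large $B$. Index the standard basis as $e(i,u,a)$, with $1\le i\le N$, $u\in\{0,1,*\}$ and $a\in\{0,1\}^k$. A tuple $S=(i_1,\dots,i_k)$ defines $J$ *anchors* and one *query*:

$$x_{S,a}=\eta\,e(i_1,*,a)+\frac1{k+1}\sum_{j=1}^ke(i_j,1-a_j,a),\qquad q_S=\eta^3\sum_aP(a)\,e(i_1,*,a).$$

For small $\eta$, all of them lie in the unit ball.

**Tasks.** Consider pairs $(S_g,z_g)$, for $g=1,\dots,m$. Call $g$ *isolated* if $S_g$ shares no index with the other tuples. The pairs define a task, which first draws $g$ uniformly.

- If $g$ is not isolated, the task outputs the input $0$ with label $0$.
- Otherwise it outputs one of the $J+1$ inputs of $S_g$, chosen uniformly. An anchor has label $y_0$. The query has a fresh random label in $\{-1,1\}$ with mean $\beta z_g$.

Draw the tuples independently and uniformly. The environment $\rho_s$ sets $z_g=P(s_{S_g})$, and the environment $\rho_{\rm rand}$ uses independent uniform signs. A given coordinate of $x$ is nonzero with probability at most $k/N$. Since $\langle v,x\rangle^2\le\sum_{j:x_j\ne0}v_j^2$, we get $\|C_\rho\|_\infty\le k/N\le\sqrt\lambda$.

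**The hidden representation.** Let $\Pi$ project onto the coordinates $e(i,u,a)$ with $u\in\{s_i,*\}$, and set

$$D_s=Km(J+1)\,\Pi.$$

This matrix has operator norm at most $\sqrt B/(4kJ)$ and rank $2JN\le4kJ\sqrt B$. Hence $D_s\in\mathfrak D_\lambda^\circ$.

### 4.3 Bounding the Gains

Let $f_0$ predict $y_0$ on anchors and $0$ elsewhere. The *gain* of a learning algorithm is the expected loss of $f_0$ minus the transfer risk of the algorithm. The next two results are proved in Appendix B, for both losses.

**Proposition 6 (Gain of the Hidden Representation).** *For every seed $s$, the gain of $A_{D_s}$ on $\rho_s$ is at least $0.7\,\Gamma$.*

**Proposition 7 (Gain under Random Signs).** *Every learning algorithm has gain at most $0.2\,\Gamma$ on $\rho_{\rm rand}$.*

**Proof of Thm. 2.** Take $k$ and $P$ from Assumption 1 with $r=15p^2$. Suppose that, for infinitely many $B$, there is $n\in[n_0,B^p]$ at which the meta algorithm has excess transfer risk below $0.3\,\Gamma$ on every $\rho_s$. We construct a distinguisher.

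At seed length $N$, it considers every pair $(B,n)$ with $k\lceil\sqrt B\rceil=N$ and $n_0\le n\le B^p$. For each pair it runs $B^{2p}$ trials. A trial builds training tasks and one test task from previously unused pairs $(S_j,z_j)$, and runs the meta algorithm. It then draws a dataset and a test point $(x,y)$ from the test task. Its score is

$$\ell(f_0(x),y)-\ell(\hat y,y)\in[-4,1],$$

where $\hat y$ is the prediction clipped to $[-1,1]$. Clipping can only increase the score. The distinguisher answers "planted" if, for some $(B,n)$, the average score exceeds the corresponding $0.3\,\Gamma$.

Since $B\le N^2$, there are at most $N^{2p+2}$ pairs $(B,n)$, each with at most $N^{4p}$ trials. A trial uses at most $2N^{2p(p+2)}$ tasks, and a task uses $m\le N/2$ tuples. The total is at most $N^{2p^2+10p+3}\le N^r$, and the running time is polynomial in $N$.

In the random case, every trial has mean at most $0.2\,\Gamma$. This follows from Prop. 7, applied conditionally on $\hat A$. In the planted case, condition on $s$. At a pair $(B,n)$ where the meta algorithm succeeds, every trial has mean at least $0.4\,\Gamma$ by Prop. 6.

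In both cases the trials are independent, and $\Gamma=\Omega(B^{1/2-p})$. By Hoeffding's inequality, an average deviates from its mean by $0.1\,\Gamma$ with probability $e^{-\Omega(B)}=e^{-\Omega(N^2)}$. After a union bound over $(B,n)$, the advantage tends to $1$ along infinitely many $N$. This contradicts Assumption 1. Finally, the distinguisher knows the distributions of the training tasks, so it can pass them to the meta algorithm. ∎

## 5 EFFICIENT LTL VERSUS EXHAUSTIVE AND PROPER LTL

### 5.1 Statistical Comparison

A routine covering argument, given in Appendix C, confirms that the obstacle in Thm. 2 is computational.

**Proposition 8 (Exhaustive Search Bound).** *For either loss and every $n$, there is a proper meta algorithm which uses $n+1$ points from each of $T$ tasks and has excess transfer risk $O\big(Bd\sqrt{\log(3BT)/T}\big)$ over $\mathfrak D_\lambda$.*

On the environments of Thm. 2, polynomially many tasks therefore contain enough information to reach any inverse polynomial accuracy. The extra point does not help an efficient method, since Thm. 2 allows it unlimited access to the training tasks.

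### 5.2 Computational Comparison

Algorithm 1 leaves the class $\mathfrak D_\lambda$. The next result, proved in Appendix D, shows that this is necessary.

**Theorem 9 (Hardness of Proper LTL).** *Suppose that NP $\ne$ RP. There are absolute constants $c>0$ and $n_0$ with the following property. For every efficient proper meta algorithm and every $p$, there are arbitrarily large $B$ and environments, with $d\le B$ and labels in $[0,1]$, on which its excess transfer risk over $\mathfrak D_\lambda^\circ$ is at least $c$ for all $n_0\le n\le B^p$.*

The online algorithm of [9] is efficient and proper. Take $n=T=B^3$ and failure probability $B^{-2}$ in [9, Thm. 2]. Since $\mathcal E\le4B$ on $\mathfrak D_\lambda$, that bound would give expected excess transfer risk $O(B^{-1/2})$. So it cannot hold unless NP = RP. The batch bound [9, Thm. 6] does not use convexity and is unaffected as a statistical statement.

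## 6 CONCLUSION AND FUTURE WORK

Under a standard assumption, efficient distribution-free LTL with Ridge Regression becomes possible when the number of points per task exceeds $\lambda^{-1/2}$. Below this threshold, no polynomial number of tasks is enough. Above it, an incremental method succeeds, and over $\mathfrak D_\lambda^\circ$ no efficient batch method has a better within-task rate.

Two questions remain open. First, for the square loss over the whole of $\mathfrak D_\lambda$, we have determined the threshold but not the rate above it. That rate lies between $(n\sqrt\lambda)^{-1}$ and $(n\sqrt\lambda)^{-4/5}$. Second, we have not optimized the cost of the lift. Algorithm 1 stores $O(d^4)$ numbers, and its optimization term is $R/\sqrt T$ with $R\ge3\lambda^{-2}$. It would be useful to reach the same within-task rate with less memory and fewer tasks.

## APPENDIX

### A PROOF of PROPOSITION 1

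**1.** The adjoint of the linear map $M\mapsto D_M(C_Z)$ is $V\mapsto\operatorname{diag}(1,C_Z)\otimes V$. The adjoint preserves the PSD cone, and hence so does the map. The adjoint also increases Frobenius norms by a factor of at most $\sqrt2$. By Eq. (4),

$$\Lambda_Z(D)=\max_\alpha\ \big\{2\alpha^\top\mathbf y-n\|\alpha\|^2-\alpha^\top XDX^\top\alpha\big\},$$

which is convex in $D$. Its gradient is $-X^\top\alpha\alpha^\top X$, where $\alpha=(nI+XDX^\top)^{-1}\mathbf y$. This has Frobenius norm at most $1$, because $\|\alpha\|\le1/\sqrt n$ and $\|X\|_\infty\le\sqrt n$. Since $\|W_Z\|_2\le1$, we get $\|\nabla F_Z\|_2\le\sqrt2(1+8/n)\le9\sqrt2$.

**2.** We have $I+X(2D+DC_ZD)X^\top/n=I+2G+G^2=(I+G)^2$, so the identity follows from Eq. (4). Let $D_i$ be the columns of $D$. Set $M'_{00}=2D$ and, for $i,j\ge1$, set $M'_{0i}=M'_{i0}=0$ and $M'_{ij}=D_iD_j^\top$. This matrix is PSD and represents $C\mapsto2D+DCD$. Its trace is $2\operatorname{tr}D+\|D\|_2^2\le3B^2$.

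**3.** For an eigenvalue $g\ge0$ of $G$, put $u=1+g$. Then

$$\frac1{1+\theta g}-\frac1{(1+g)^2}=\frac{g\,(u-\theta+1)}{(1+\theta g)u^2}\le\frac{(u-\theta+1)_+}{\theta u^2}\le\frac1{4\theta(\theta-1)}\le\frac1{2\theta^2}.$$

Now use Eq. (4) and $\|\mathbf y\|^2\le n$.

**4.** Let $Z$ consist of the first $n-1$ training points and the test point, so that $Z\sim\mu^n$. Put

$$D'=D_M(C_Z),\qquad G'=XD'X^\top/n,\qquad H=G'(I+G')^{-1},\qquad\mathbf r=(I-H)\mathbf y.$$

The matrix $D'$ does not depend on the order of the points. By exchangeability, $\mathcal E(\tilde A_M)=\mathbb E\frac1n\sum_i\epsilon_i^2$, where $\epsilon_i$ is the absolute error of the clipped prediction when the $i$-th loss term is left out.

By the Sherman–Morrison formula, the unclipped residual is $r_i/(1-H_{ii})$. Hence $(1-H_{ii})\epsilon_i\le|r_i|$. Since $\epsilon_i\le2$, this gives

$$\epsilon_i^2-r_i^2\le\epsilon_i^2\big(1-(1-H_{ii})^2\big)\le8H_{ii}.$$

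As $\|\mathbf r\|^2/n\le\Lambda_Z(D')$, we obtain $\mathcal E(\tilde A_M)\le\mathbb E[\Lambda_Z(D')+\frac8n\operatorname{tr}H]$.

To bound the trace, note that $\Sigma=C_Z^{1/2}D'C_Z^{1/2}$ has the same nonzero eigenvalues as $G'$. For every vector $v$,

$$v^\top\Sigma(I+\Sigma)^{-1}v=\min_u\ \big\{\|v-u\|^2+u^\top\Sigma u\big\}.$$

Choose $u=(I+\tau C_Z)^{-1}v$ and sum over an orthonormal basis. This yields

$$\operatorname{tr}H\le\|\tau C_Z(I+\tau C_Z)^{-1}\|_2^2+\operatorname{tr}(W_ZD')\le\frac\tau4+\operatorname{tr}(W_ZD'),$$

where we used $t^2/(1+t)^2\le t/4$ and $\operatorname{tr}C_Z\le1$. ∎

### B GAINS on the HARD ENVIRONMENT

#### B.1 Proof of Proposition 6

Constants in $O(\cdot)$ depend only on $k$. Each $g$ is isolated with probability at least $1-mk^2/N\ge3/4$, and the other $g$ contribute no gain. Condition on the tuples and fix an isolated $g$. We show that the expected gains at its $J+1$ inputs sum to at least

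$$(1-O(\eta))\,\beta t_0.\tag{5}$$

The total gain is then at least $\frac34(1-O(\eta))\Gamma$, which exceeds $0.7\,\Gamma$ for small $\eta$.

**The block problem.** Write $S=S_g$, $z=z_g$, $q=q_S$ and $x_a=\Pi x_{S,a}$. Note that $\Pi q=q$. Let $\nu\pi_a$ and $\nu\pi_q$ be the numbers of occurrences of the anchors and of the query in the dataset. Each of these counts is binomial with mean $\nu$.

The matrix $D_s$ is diagonal, and isolated tuples use disjoint coordinates. So Eq. (2) splits across blocks. After multiplication by $n/\nu$, the objective of our block is

$$\sum_a\pi_a\,\ell(\langle w,x_a\rangle,y_0)+\frac1\nu\sum_{l=1}^{\nu\pi_q}\ell(\langle w,q\rangle,y_l)+\frac{\|w\|^2}K,\tag{6}$$

where the $y_l$ are the observed query labels. Let $w$ be its minimizer.

The vectors $x_a$ are mutually orthogonal. Writing $\operatorname{dist}$ for the Hamming distance, we have

$$v_a:=\|x_a\|^2=\eta^2+\frac{\operatorname{dist}(a,s_S)}{(k+1)^2},\qquad\langle x_a,q\rangle=\eta^4P(a),\qquad\|q\|^2=J\eta^6.$$

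The minimum-norm interpolant of the anchors is $w^\circ=y_0\sum_ax_a/v_a$. At the query it evaluates the predicate:

$$\langle w^\circ,q\rangle=t_0\sum_aP(a)\frac{\eta^2}{v_a}=t_0\big(z+O(\eta^2)\big).\tag{7}$$

**Atypical samples.** Call the sample *typical* if all $\pi_a$ and $\pi_q$ lie in $[1/2,2]$. By Chernoff's bound, it is atypical with probability at most $2(J+1)e^{-\nu/8}$.

Comparing Eq. (6) with its value at $0$ gives $\|w\|^2\le K(\pi_q+\sum_a\pi_a)$. The sum in parentheses has second moment $O(1)$. Each loss is at most $2(1+\|w\|^2)$. By Cauchy–Schwarz, atypical samples therefore contribute at least $-O(Ke^{-\nu/16})$ to the expected gains.

Choose $\nu_0\ge\eta^{-4}$ so that $Ke^{-\nu/16}\le\eta^5/\nu$ for all $\nu\ge\nu_0$. For both losses, $\beta t_0\ge\eta^4/(256\nu)$. Thus atypical samples have probability $O(\eta)$ and cost $O(\eta)\beta t_0$. It remains to prove Eq. (5) conditionally on typical counts.

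**Square loss.** Here $t_0=\beta$ and $K=\eta^{-5}$. Put

$$h=w-w^\circ,\qquad Q=\sum_a\pi_ax_ax_a^\top+\frac IK,\qquad\zeta=\frac1\nu\sum_l\big(y_l-\langle w^\circ,q\rangle\big).$$

The normal equations read $(Q+\pi_qqq^\top)h=\zeta q-w^\circ/K$. Taking the inner product with $h$ and applying Cauchy–Schwarz,

$$h^\top Qh\le2\zeta^2\,q^\top Q^{-1}q+2K^{-2}\,w^{\circ\top}Q^{-1}w^\circ.$$

We bound the three quantities on the right.

- Since $Q\succeq I/K$, we have $q^\top Q^{-1}q\le K\|q\|^2=J\eta$.
- By Eq. (7), $\mathbb E\zeta^2\le2/\nu+O(\eta^4\beta^2)=O(\beta^2)$.
- Each $x_a$ is an eigenvector of $Q$ with eigenvalue at least $v_a/2$. Hence $w^{\circ\top}Q^{-1}w^\circ\le2Jy_0^2\eta^{-4}=2J\beta^2\eta^{-8}$.

It follows that $\mathbb E\,h^\top Qh=O(\eta\beta^2)$.

The total loss at the anchors is $\sum_a\langle h,x_a\rangle^2\le2h^\top Qh$. The gain at the query is $\beta^2-(\langle w,q\rangle-\beta z)^2$. By Eq. (7) and $\langle h,q\rangle^2\le J\eta\,h^\top Qh$, its mean is at least $(1-O(\eta))\beta^2$. This proves Eq. (5).

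**Absolute loss.** Here $y_0=1$, $t_0=\eta^2$ and $K=\eta^{-3}$. The optimality condition for Eq. (6) is

$$w=\frac K2\Big(\sum_a\alpha_ax_a+\alpha q\Big),\qquad|\alpha|\le\pi_q\le2,$$

where $\alpha_a=\pi_a\operatorname{sign}(1-\langle w,x_a\rangle)$ whenever $\langle w,x_a\rangle\ne1$. Thus $\langle w,x_a\rangle$ differs from $K\alpha_av_a/2$ by at most $K\eta^4=\eta$.

If $\langle w,x_a\rangle<1$, this gives $\langle w,x_a\rangle\ge1/(4\eta)-\eta>1$. If $\langle w,x_a\rangle>1$, it gives $\langle w,x_a\rangle\le\eta$. Both are contradictions, so $w$ has zero loss at every anchor.

Consequently $w-w^\circ$ is the projection of $K\alpha q/2$ onto the orthogonal complement of the $x_a$. Hence $|\langle w-w^\circ,q\rangle|\le K\|q\|^2=J\eta^3$. By Eq. (7), the prediction at the query is $t=t_0(z+O(\eta))\in[-1,1]$. Its gain is $\beta zt$, which proves Eq. (5). ∎

#### B.2 Proof of Proposition 7

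We may assume that predictions lie in $[-1,1]$. The baseline has zero loss except at queries, which have total probability at most $1/(J+1)$. Condition on the tuples and on the test input being $q_{S_g}$. Let $\bar z$ be the conditional mean of $z_g$ given the dataset.

The dataset depends on $z_g$ only through the labels observed at $q_{S_g}$. Their number is independent of $z_g$ and has mean $\nu$, and they are independent given $z_g$. Each has mutual information at most $\beta^2$ with $z_g$, because relative entropy is bounded by the $\chi^2$ divergence. The dataset therefore carries information at most $\nu\beta^2$ about $z_g$. Pinsker's inequality gives

$$\mathbb E\bar z^2\le2\nu\beta^2.$$

For the square loss, a prediction $t$ has conditional gain $2t\beta\bar z-t^2\le\beta^2\bar z^2$. The mean of this is at most $\beta^2/32=\beta t_0/32$. For the absolute loss, the conditional gain is $t\beta\bar z\le\beta|\bar z|$. Its mean is at most $\beta^2\sqrt{2\nu}\le\frac{\sqrt2}8\beta t_0$. Both bounds are below $0.2\,\beta t_0$. ∎

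### C PROOFS of PROPOSITIONS 4 and 8

We use the equivalent form $A_{\Phi\Phi^\top}(Z)=\Phi u$, where $u$ minimizes $\mathcal R_Z(\Phi u)+\|u\|^2$. The minimizer satisfies $\|u\|\le1$. At any other point $u'$, the objective exceeds its minimum by at least $\|u-u'\|^2$.

**Proof of Prop. 4.** Take $\Phi=D^{1/2}$. Replace $(x_1,y_1)$ by an independent point $(x',y')$ from the same task, and let $u'$ be the new minimizer. Adding the two strong convexity inequalities gives

$$\|u-u'\|\le\frac{\|\Phi x_1\|+\|\Phi x'\|}{2n}.$$

Therefore

$$\mathcal E(D)-\hat{\mathcal E}(D)\le\mathbb E\,\|\Phi x_1\|\,\|u-u'\|\le\frac{\operatorname{tr}(DC_\rho)}n.$$

On $\mathfrak D_{\lambda/\theta}$, this yields $\mathcal E\le\mathbb E\Lambda_Z+\theta\kappa/(\lambda n)$. By duality,

$$\Lambda_Z(D)=\max_{|\alpha_i|\le1/n}\ \big\{\alpha^\top\mathbf y-\tfrac14\alpha^\top XDX^\top\alpha\big\}.$$

This function is convex and has subgradients of norm at most $1/4$. By the result quoted in Sec. 4.1, the optimization error is at most $\theta B/\sqrt T$. Finally, for $D\in\mathfrak D_\lambda$, evaluating the objective at $A_D(Z)$ gives $\Lambda_Z(\theta D)\le\mathcal L_Z(D)+1/\theta$. The claim follows from Eq. (3). ∎

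**Proof of Prop. 8.** Every $D\in\mathfrak D_\lambda$ equals $\Phi\Phi^\top$ for some $d\times d$ matrix with $\|\Phi\|_2\le\sqrt B$. Predictions lie in $[-\sqrt B,\sqrt B]$. On this interval both losses are bounded by $4B$ and are $4\sqrt B$-Lipschitz.

Let $\delta=1/(T\sqrt B)$. Moving $\Phi$ by $\delta$ changes the objective on the unit ball by at most $4/T$. By strong convexity, $u$ moves by at most $2/\sqrt T$. So every loss changes by $O(B/\sqrt T)$.

Take a $\delta$-net of size at most $(3BT)^{d^2}$. For each element, train on the first $n$ points of every task and test on the last point. Return the element with the smallest average test loss. These averages are unbiased estimates of the transfer risk, so Hoeffding's inequality and a union bound give the claim. ∎

### D PROOF of THEOREM 9

We use the following result [6]. There is $\gamma>0$ such that it is NP-hard, given an integer $j$ and a graph with $m$ vertices and maximum degree $3$, to distinguish $\mathrm{vc}\le j$ from $\mathrm{vc}\ge j+\gamma m$. Here $\mathrm{vc}$ is the size of a minimum vertex cover.

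Let $L$ be a large integer constant, and set

$$B=2mL^{10},\qquad n_0=8L,\qquad U=2L^{-6}.$$

We may assume that $2m\ge L^{10}$. Below, $o(1)$ denotes a quantity which tends to zero as $L\to\infty$, uniformly in the graph, in $D$ and in $n\ge n_0$.

The space has basis vectors $e_i,e_i'$ for each vertex $i$. The environment is uniform over the following tasks.

- For each vertex $i$, the uniform distribution on the two points $(x_i,1)$ and $(L^{-3}e_i,0)$, where $x_i=\frac12(e_i+L^{-3}e_i')$.
- For each edge $\{i,l\}$, the point mass at $(x,2L^{-3})$, where $x=L^{-4}(e_i+e_l)$. The risk of $A_D$ on this task is $2U/(1+x^\top Dx)^2$.

There are at most $5m/2$ tasks. Let $V(D)$ be the sum of the expected risks of $A_D$ over all tasks, divided by $U$.

In a vertex task, let $\pi$ be the fraction of the sample equal to $(x_i,1)$. Then $\pi\ge1/4$ except with probability $e^{-n/8}\le e^{-L}$. Writing $w_i=\langle w,e_i\rangle$, the objective is

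$$\Psi(w)=\pi(1-\langle w,x_i\rangle)^2+(1-\pi)L^{-6}w_i^2+w^\top D^\dagger w.$$

**From a cover to a matrix.** Let $D$ be diagonal, with entry $L^{10}$ at every $e_i'$ and at the $e_i$ of a minimum cover, and zero elsewhere. Then $D\in\mathfrak D_\lambda^\circ$. Each edge task has $x^\top Dx\ge L^2$, and hence risk $o(1)U$.

In a vertex task, the last two terms of $\Psi$ equal $w^\top\tilde D^\dagger w$ for a diagonal $\tilde D$. This matrix has the same range as $D$ and the same entry at $e_i'$. The minimizer is

$$w=\frac{\pi\tilde Dx_i}{1+\pi v},\qquad v=x_i^\top\tilde Dx_i\ge L^4/4.$$

Its entries are nonnegative, and $1-\langle w,x_i\rangle=1/(1+\pi v)\in(0,1]$. So $0\le w_i\le2$, with $w_i=0$ when $i$ is outside the cover.

The first point contributes at most $\frac12(256L^{-8}+e^{-L})=o(1)U$ to the expected risk. The second contributes at most $U$ when $i$ is in the cover, and zero otherwise. Therefore

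$$\inf_{D\in\mathfrak D_\lambda^\circ}V(D)\le\mathrm{vc}+o(1)m.\tag{8}$$

**From a matrix to a cover.** Let $D\in\mathfrak D_\lambda$ be arbitrary, and put $\mathcal S=\{i:e_i^\top De_i\ge L^6\}$. Form a cover $\mathcal C(D)$ by adding to $\mathcal S$ one endpoint of each edge that it misses. A missed edge has $x^\top Dx\le4L^{-2}$, so its task has risk at least $U$ for large $L$.

At most $2m/L$ vertices have $e_i'^\top De_i'>L^{11}$. Take any other $i\in\mathcal S$, and let $t=e_i^\top De_i\ge L^6$. For $L\ge4$,

$$\|D^{1/2}x_i\|\ge\tfrac12\big(\sqrt t-L^{5/2}\big)\ge\sqrt t/4.$$

We use twice the inequality $\langle w,v\rangle^2\le(w^\top D^\dagger w)(v^\top Dv)$, valid for $w\in\operatorname{Ran}(D)$.

First, the vector $\bar w=Dx_i/(x_i^\top Dx_i)$ has $\langle\bar w,x_i\rangle=1$ and $\bar w^\top D^\dagger\bar w\le16/t$. Hence $\bar w_i^2\le16$, and the minimizer $w$ satisfies $\Psi(w)\le\Psi(\bar w)\le32L^{-6}$.

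Second, when $\pi\ge1/4$, this bound implies

$$(1-\langle w,x_i\rangle)^2\le128L^{-6},\qquad\langle w,L^{-3}e_i'\rangle^2\le32/L.$$

Thus $w_i=2\langle w,x_i\rangle-\langle w,L^{-3}e_i'\rangle\ge2-o(1)$. The second point of the task then contributes at least $(1-o(1))U$ to the expected risk. Summing over tasks,

$$|\mathcal C(D)|\le V(D)+o(1)m.\tag{9}$$

**The reduction.** Fix $L$ so that the $o(1)$ terms in Eqs. (8) and (9) are at most $\gamma/16$, and set $c=\gamma U/20$. Suppose that the conclusion of the theorem fails for some meta algorithm and some $p$. Then, for every large graph, some $n\in[n_0,B^p]$ yields excess transfer risk below $c$. For this $n$, the output $\hat D$ satisfies

$$\mathbb E|\mathcal C(\hat D)|\le\mathrm{vc}+\frac{\gamma m}8+\frac{5mc}{2U}=\mathrm{vc}+\frac{\gamma m}4.$$

Since $|\mathcal C(\hat D)|\ge\mathrm{vc}$, Markov's inequality gives $|\mathcal C(\hat D)|<\mathrm{vc}+\gamma m$ with probability at least $3/4$. Run the meta algorithm for every $n$ in the range, and accept if any resulting cover has size below $j+\gamma m$. This solves the gap problem in polynomial time with one-sided error, so NP = RP. ∎
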